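# The Exact Cost of Independent Behavior Policies in Multi-Agent Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well $n$ agents can cover the states of a Markov decision process when each follows its own fixed, independently randomized behavior policy, as in the off-policy actor-critic algorithm of Suttle et al. A correlated behavior policy can cover any $K$ states within a factor $K$ of every target policy. For processes that restart every $H$ steps on average, the paper shows that the worst-case factor for the best independent behavior policy is $\Theta_{n,K}(H^{\tau_n(K)})$. Here $\tau_n(K)$ is the expected word length of the $K$-word Tunstall code for a Bernoulli$(1/n)$ source, which is about $\log_2K$ for two agents. It follows that no algorithm using such a behavior policy has polynomial sample complexity, even for two agents with binary actions. The paper also gives a quasi-polynomial upper bound on the emphatic weightings that holds for all problem sizes.

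## 1 Introduction

Off-policy methods are attractive in distributed multi-agent reinforcement learning (MARL) because one stream of experience can serve many target policies. Suttle et al. [1] combined emphatic temporal difference learning [3] with the emphatic policy gradient [4] to obtain a networked actor-critic algorithm, and analyzed its asymptotic convergence. Chen, Zhou, and Chen [2] later gave finite-time bounds for decentralized off-policy evaluation. In both works, each agent draws its actions independently from a fixed local behavior policy. The usefulness of the resulting data depends on how often it visits the states that matter to the target policy.

For a single agent, a good behavior policy always exists. Averaging one optimal occupancy measure per state covers every policy within a factor equal to the number of states. This observation underlies reward-free exploration [5] and the theory of coverability [6, 7]. For a team, however, the averaged policy is usually correlated across agents, so the model of [1] does not allow it.

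In this paper, we determine what this restriction costs. We construct an environment with $2K$ states in which every product behavior policy under-visits some state by a factor $(nH/4)^{\tau_n(K)}$, where $H=1/(1-\gamma)$. The asymptotic guarantees of [1] therefore cannot be strengthened to a polynomial sample bound for finding a near-optimal policy. This remains true with a different learning rule, exact importance ratios, unlimited communication, and a known transition kernel. We then prove that the exponent $\tau_n(K)$ is exact for every $n$ and $K$. Finally, we show that an $\varepsilon$-greedy behavior policy always keeps the emphatic weightings quasi-polynomial in the number of states and the horizon.

The closest earlier work concerns teams without shared randomness. Basilico et al. [8] bound the "price of uncorrelation" in one-shot games, where it is polynomial for a team of fixed size. Brice et al. study partially shared randomness in matrix games [9] and independent randomization in reachability games [10]. Zamboni et al. [11] study state-entropy maximization with product policies. Our basic gadget is a repeated form of the team matching game discussed in [9]. To our knowledge, neither a superpolynomial loss of coverage for two agents nor its exact dependence on the horizon has appeared before.

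Section 2 gives the model, and Section 3 reviews emphatic weightings and Tunstall trees. Section 4 describes the construction, Section 5 states the results, and Section 6 concludes. The proofs of the theorems are in the appendix.

## 2 Model Formulation

As in [1], there are $n\ge2$ agents, a shared finite state space $S$ with $N=|S|\ge 2$, a finite joint action space $A=\prod_iA^i$, a kernel $P$, rewards in $[0,1]$, and a discount factor $\gamma=1-1/H$. Policies are stationary unless stated otherwise. A *product policy* has the form $\mu(a|s)=\prod_i\mu^i(a^i|s)$. Every deterministic policy is a product policy. We omit the communication graph, since our learner may see all the agents' data.

We consider kernels of the form
$$P(\cdot|s,a)=(1-\gamma)\nu+\gamma P^0(\cdot|s,a),\tag{1}$$
where $\nu$ is a distribution on $S$ and $P^0$ is an arbitrary kernel. Every policy then mixes in $O(H)$ steps, so slow mixing plays no part in our lower bound.

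Call the period between two restarts an *episode*. The expected numbers of visits per episode and the steady-state distribution of a policy $\pi$ are
$$g_\pi^T=\nu^T(I-\gamma P^0_\pi)^{-1},\qquad d_\pi=g_\pi/H.$$
Let $g^*(s)=\max_\pi g_\pi(s)$. For a set $Z$ of $K$ *goal* states, the coverage ratio of a behavior policy $\mu$ is
$$C_Z(\mu)=\max_\pi\max_{s\in Z}\frac{d_\pi(s)}{d_\mu(s)}=\max_{s\in Z}\frac{g^*(s)}{g_\mu(s)},$$
with $0/0=0$. The maximum is attained by a deterministic $\pi$, so restricting the targets to product policies does not change it.

Averaging the $K$ maximizers (Theorem B.1) gives a policy $w$, in general correlated, with
$$g_w\ge g^*/K\quad\text{on }Z.\tag{2}$$
Thus $C_Z(w)\le K$.

## 3 Emphatic Weightings and Tunstall Trees

The algorithm of [1] seeks to maximize $J_\mu(\pi)=\sum_sd_\mu(s)v_\pi(s)=m_\pi^Tr_\pi$. Here $r_\pi$ is the expected team reward and $m_\pi^T=d_\mu^T(I-\gamma P_\pi)^{-1}$ is the emphatic weighting. The steady-state mean of the follow-on trace $F_t$, given $s_t=s$, is $m_\pi(s)/d_\mu(s)$ [3, 4]. We therefore define
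$$\kappa(\mu)=\max_\pi\max_{s\in S}\frac{m_\pi(s)}{H\,d_\mu(s)}.$$
Since $m_\pi$ has total mass $H$, equation (1) gives
$$m_\pi^T=(d_\mu+\gamma\nu)^T(I-\gamma^2P^0_\pi)^{-1}.\tag{3}$$

For any $\mu$ and $\pi$, we have entrywise
$$(d_\mu+\nu)^T(I-\gamma P^0_\pi)^{-1}\le(N+1)(g^*)^T.\tag{4}$$
To see this, note that $d_\mu(x)$ is at most the probability that an episode under $\mu$ visits $x$. The contribution of $d_\mu(x)$ is thus at most the expected number of visits under the strategy that follows $\mu$ until $x$ and $\pi$ afterwards. This is at most $g^*$, as is the contribution of $\nu$. Consequently $\kappa(\mu)\le(N+1)C_S(\mu)$.

Now take a full binary tree with $K$ leaves. Descend from the root, choosing child 1 with probability $1/n$ and child 0 otherwise. Let $\tau_n(K)$ be the largest possible expected depth of the leaf reached. The maximizing trees are Tunstall's variable-to-fixed-length codes [12]. The function $\tau_n$ is increasing, and
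$$\tau_n(1)=0,\qquad\tau_n(K)=1+\max_{0<j<K}\Big[\big(1-\tfrac1n\big)\tau_n(K-j)+\tfrac1n\tau_n(j)\Big].\tag{5}$$
Writing $h$ for the binary entropy in nats, we have (see Section B.2)
$$\frac{\ln(K/n)}{h(1/n)}\le\tau_n(K)\le\frac{\ln K}{h(1/n)}.\tag{6}$$
For example, $\tau_2(3)=3/2$ and $\tau_2(2^t)=t$. For large $n$, $1/h(1/n)\sim n/\ln n$.

## 4 Construction

### 4.1 Single Junction

Let $A^i=\{0,1\}$ and fix $\delta\in(0,1]$. A *junction* is a state with two children and the following transitions under $P^0$.

- If all agents play $j$, the process moves to child $j$ with probability $\delta$ and otherwise stays in place.
- If the agents disagree, the process moves to an absorbing trap.

Correlated agents can randomize without ever disagreeing. Independent agents risk disagreement at every step of their stay.

**Lemma 4.1.** *Under a product policy, let $u$ and $v$ be the probabilities of passing from a junction to child 1 and to child 0 before the episode ends. Then*
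$$u^{1/n}v^{1-1/n}\le\gamma\delta/n.$$

*Proof.* Let $x$ and $y$ be the probabilities that all agents play 1 and that all play 0. Then $u=\gamma\delta x/\Delta$ and $v=\gamma\delta y/\Delta$, where $\Delta=1-\gamma(1-\delta)(x+y)\ge1-x-y$. The $n$ joint actions containing exactly one 1 are not unanimous, and their probabilities multiply to $xy^{n-1}$. By the AM–GM inequality, $1-x-y\ge n(xy^{n-1})^{1/n}$. ∎

### 4.2 Tree of Junctions

Given a full binary tree with $K$ leaves, make each internal node a junction. Make each leaf a goal that is absorbing under $P^0$, and let $\nu$ be the point mass at the root. Together with one trap, this gives $2K$ states. Every policy with full support induces an irreducible and aperiodic chain, as [1] requires.

For a leaf $z$ of depth $|z|$, the value $d_\mu(z)$ is the product of the passing probabilities along its path. Draw $z$ by the random descent of Section 3. By Lemma 4.1, every product policy $\mu$ satisfies
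$$E[\ln d_\mu(z)]\le E|z|\cdot\ln(\gamma\delta/n).\tag{7}$$

Let $\pi_z$ be a deterministic policy that follows the path to $z$, and set $\alpha=\gamma^2\delta/(1-\gamma^2+\gamma^2\delta)$. Suppose $H\ge4$. Summing the geometric series at each junction and using (3) gives
$$d_{\pi_z}(z)\ge\alpha^{|z|},\qquad m_{\pi_z}(z)\ge\frac{\gamma\,\alpha^{|z|}}{1-\gamma^2}\ge\frac H3\alpha^{|z|},\qquad\frac1\alpha\le1+\frac4{H\delta}.\tag{8}$$

### Fixed Behavior Issue

Agents that rotate through the $K$ policies $\pi_z$ avoid the obstruction (7), but a much shorter list of product policies does not.

Consider the complete tree of depth $t\le H$, with $K=2^t$ and $\delta=t/H$. By (8), each leaf can be given mass at least $e^{-4}$. Under a product policy, each junction has a branch with passing probability at most $\delta/n$; mark one such branch. At most $e^{th(1/10)}<\sqrt K$ leaves use $t/10$ or fewer marked branches. Hence, for any $\sqrt K$ product policies fixed in advance, some leaf has mass at most $(t/(nH))^{t/10}$ under all of them.

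## 5 Theoretical Results

### 5.1 Assumptions

The following hold throughout.

**Assumption 5.1.1.** The kernel has the form (1), with $H\ge4$.

**Assumption 5.1.2.** The agents follow one product behavior policy. It may be chosen with full knowledge of $P$ and $Z$, but before the rewards are known.

### 5.2 Bounds

We first state the lower bound.

**Theorem 5.1.** *For all $n,K\ge2$, there is an MDP with $2K$ states, $K$ goals, and binary local actions in which every product policy $\mu$ satisfies*
$$C_Z(\mu)\ge(nH/4)^{\tau_n(K)},\qquad\kappa(\mu)\ge\tfrac13(nH/4)^{\tau_n(K)}.$$

For instance, take two agents, $\gamma=0.99$, and $2048$ states. A correlated behavior policy achieves $C_Z\le1024$, while every product policy has $C_Z\ge50^{10}>9\cdot10^{16}$.

The loss of coverage affects every learning algorithm.

**Corollary 5.1.** *Let $K>n$ and $H\ge n\ln K$. There is a kernel with at most $2K$ states and binary local actions such that, for every product policy $\mu$, there are two reward functions with the following properties.*

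1. *Both have the same optimal value $J^*=\max_\pi J_\mu(\pi)\ge H/170$.*
2. *Suppose an algorithm knows $P$ and $\mu$ and observes a steady-state trajectory of at most*
$$\tfrac13\,(H/\ln K)^{\ln(K/n)/h(1/n)}$$
*transitions. Then, under one of the two reward functions, its output $\hat\pi$ satisfies $J_\mu(\hat\pi)\le J^*/2$ with probability at least $1/3$.*

For two agents, the exponent in the corollary is $\log_2K-1$.

A general MDP can have nested and overlapping loops, and many routes to each goal. The next result shows that none of these raises the exponent above that of a tree of junctions.

**Theorem 5.2.** *In every MDP, and for every set $Z$ of $K\ge2$ goals, there is a product policy $\mu$ with full support such that*
$$C_Z(\mu)\le(2^nK)^{O(K)}\,H^{\tau_n(K)}.$$
*The implied constant is absolute. In particular, the bound does not depend on $|S|$ or $|A|$.*

Theorems 5.1 and 5.2 show that the worst-case coverage ratio of the best product policy is $\Theta_{n,K}(H^{\tau_n(K)})$. The prefactor in Theorem 5.2 grows quickly with $K$, so we also give a bound suited to large state spaces.

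**Theorem 5.3.** *Suppose $|A^i|\le q$ for all $i$. There is a deterministic policy $\sigma$ with the following property. If each agent independently follows $\sigma$ with probability $1-1/(nH)$ and otherwise acts uniformly at random, then the resulting product policy satisfies*
$$\kappa(\mu)\le(nqH)^{O(n\ln N)}.$$

Fix the number of agents and let their actions be binary. By Theorems 5.1 and 5.3, the worst-case value of $\inf_\mu\kappa(\mu)$ over product policies is $N^{\Theta(\log H)}$ as $N\to\infty$, uniformly in $H\ge4$. Over correlated policies it is at most $N(N+1)$, by (2) and (4).

## 6 Conclusions

We have shown that a fixed, independently randomized behavior policy limits off-policy MARL in a way that no critic, actor, or consensus scheme can repair. The loss is superpolynomial for two agents, and its exponent in the horizon is exactly the Tunstall length.

Three questions remain. The exponent in Theorem 5.3 exceeds that of the lower bound by a factor of order $\ln n$ for large $N$. Both upper bounds use the restart structure (1), and we do not know whether they extend to all ergodic kernels. Both also assume a known kernel, so learning such a behavior policy from data is open.

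## A Appendix

### A.1 Proofs of Theorem 5.1 and Corollary 5.1

*Proof of the theorem.* Use a tree attaining $\tau_n(K)$, with $\delta=1/H$. Then $\alpha=\gamma^2/(1+\gamma+\gamma^2)\ge\gamma^2/3$. By (7),
$$E\Big[\ln\frac{\alpha^{|z|}}{d_\mu(z)}\Big]\ge\tau_n(K)\ln\frac{\gamma nH}3\ge\tau_n(K)\ln\frac{nH}4.$$
Some leaf attains at least this mean. Both claims follow from (8). ∎

*Proof of the corollary.* Use the threshold tree of Section B.2. It has fewer than $K$ leaves, depth at most $n\ln K$, and expected depth at least $t=\ln(K/n)/h(1/n)$. Set $\delta=(n\ln K)/H$. By (7), some leaf $z$ has $d_\mu(z)\le(\ln K/H)^t$.

For $j\in\{0,1\}$, give every agent the reward $\mathbf 1\{s=z,\ a^1=j\}$. Then $J_\mu(\pi)=m_\pi(z)\,\pi(a^1=j\,|\,z)$. The value $m_\pi(z)$ does not depend on the action at $z$. Hence $J^*$ does not depend on $j$, and (8) gives $J^*\ge He^{-4}/3\ge H/170$.

By a union bound, with probability at least $2/3$ no observed transition starts at $z$. On this event the observations are the same for both values of $j$. Any output gives probability at most $1/2$ to one of the two actions of agent 1 at $z$. The two failure probabilities therefore sum to at least $2/3$. ∎

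### A.2 Proof of Theorem 5.2

We start from the correlated policy (2) and regard disagreement among the agents as termination of the episode. We then raise the rate of this termination from a negligible value to its true value. Each unit increase in its logarithm will cost each goal at most $\tau_n(K)$ on the logarithmic scale. The description of a chain by nested cycles follows the ideas of Freidlin and Wentzell [13] and of max-balanced flows [14].

**The reduced graph.** Represent an episode as a walk on a graph with *chance nodes* and binary *choice nodes*. Each state $s$ is a chance node leading to a binary tree of choice nodes. The leaves of this tree are the chance nodes $(s,a)$, $a\in A$. From $(s,a)$, the walk moves according to $\gamma P^0(\cdot|s,a)$ and otherwise terminates.

By (2) and Theorem B.1, this graph has a policy that randomizes at no more than $K$ choice nodes and whose expected visit counts $g$ satisfy $g\ge g^*/K$ on $Z$. Freeze its choices at all other nodes.

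Observe the walk only at the goals and the randomizing nodes. Let each branch of a randomizing node lead to a new chance node, which carries the law of the next observed node. Add a root $\partial$ representing both the start and the termination of the walk.

Let $F(e)$ be the expected number of traversals of an edge $e$, and delete edges and nodes that are never used. There remain at most $4K$ nodes besides $\partial$, and $\mathsf E\le25K^2$ edges. The flux $F$ is a circulation. Every return to a node involves a factor $\gamma$, so a node $x\neq\partial$ is visited with probability at least $g(x)/H$.

A *lossy policy* chooses a number $p_x\in[0,1]$ at each remaining choice node. It takes the two branches with probabilities $(1-p_x)^n$ and $p_x^n$, and otherwise terminates.

It suffices to find a good lossy policy. Indeed, the numbers $p_x$ and the frozen choices define distributions $p(\cdot|s)$ on $A$, and the lossy walk passes from $s$ to $(s,a)$ with probability $p(a|s)^n$. Let $\mu(\cdot|s)$ be the product of the $n$ marginals of $p(\cdot|s)$. Then $\mu(a|s)\ge p(a|s)^n$, so $g_\mu$ dominates the lossy visit counts.

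**Levels.** Decompose $F$ into at most $\mathsf E$ weighted simple cycles. Let $L_0(e)$ be the logarithm of the largest weight of a cycle through $e$. Then
$$\exp L_0(e)\le F(e)\le\mathsf E\exp L_0(e),\tag{9}$$
and $e$ lies on a cycle on which $L_0\ge L_0(e)$.

A *scaling* is a function $c\ge0$ on edges that vanishes on the edges out of $\partial$ and is constant on the edges out of each chance node. It defines *levels* $L=L_0-c$. Let $b(x)$ be the maximum, over paths from $\partial$ to $x$, of the smallest level on the path, with $b(\partial)=\infty$. We call $c$ *$\theta$-feasible* if the following hold.

- **(F1)** For every edge $e=(x,y)$, there is a path to $x$, from $y$ or from $\partial$, all of whose edges have level at least $L(e)$.
- **(F2)** For every choice node $x$, and both orderings $e,e'$ of its two outgoing edges,
$$\theta+\big(1-\tfrac1n\big)L(e)+\tfrac1nL(e')\le b(x).$$

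The theorem will follow from the next three lemmas.

**Lemma A.1.** *The zero scaling is $\theta_0$-feasible for $\theta_0=-\ln(H\mathsf E^2)$.*

*Proof.* The cycle decomposition gives (F1). Fix a choice node $x$. Every set containing $x$ but not $\partial$ receives flux at least $g(x)/H$. By (9), it is entered by an edge of level at least $\ln g(x)+\theta_0$. Hence $b(x)\ge\ln g(x)+\theta_0$. Both edges out of $x$ have level at most $\ln g(x)$, which gives (F2). ∎

**Lemma A.2.** *Let $c$ be $\theta$-feasible. There is a scaling $\varphi$, with $\varphi\le4nK$ everywhere and $\varphi\le\tau_n(K)$ on the edges out of goals, such that $c+\epsilon\varphi$ is $(\theta+\epsilon)$-feasible for all sufficiently small $\epsilon>0$.*

*Proof.* We proceed in four steps.

*Step 1: a tree of classes.* Call an edge $e=(x,y)$ *looping* if $L(e)>b(x)$. By (F1), such an edge lies on a cycle whose levels are all at least $L(e)$. The function $b$ is constant on this cycle. It is at least $b(x)$ at each node, and a larger value at any node would give a better path to $x$. Thus the cycle avoids $\partial$, and all its edges are looping.

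The looping edges therefore partition the nodes other than $\partial$ into strongly connected *classes*, possibly singletons. No looping edge joins two classes, and $b$ has a constant value $b(\Gamma)$ on each class $\Gamma$.

Grow a tree from $\partial$ by repeatedly taking a highest edge $e=(x,y)$ that leaves the part already built, and attaching the class $\Gamma$ of $y$. Call $e$ the *entry edge* $e_\Gamma$. It is not looping, so $b(y)\ge L(e)$. Every path from $\partial$ to $y$ leaves the part already built, so $b(y)\le L(e)$. Thus $L(e_\Gamma)=b(\Gamma)$.

*Step 2: favoring one edge of a class.* Let $e_1$ be any edge with tail in $\Gamma$. We claim that there is a set $M\ni e_1$ of edges with tails in $\Gamma$ such that:

- **(a)** $M$ contains all or none of the edges out of each chance node, and at most one edge out of each choice node.
- **(b)** Every looping edge $e\in M$ lies on a closed walk in which each edge either has level greater than $L(e)$, or has level $L(e)$ and belongs to $M$.

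For $\lambda>b(\Gamma)$, every edge of level at least $\lambda$ with tail in $\Gamma$ lies on a cycle of such edges. These edges thus partition $\Gamma$ into strongly connected *$\lambda$-blocks*, with no such edge between blocks. We prove the claim for every $\lambda$-block in place of $\Gamma$, requiring (b) only for edges of level at least $\lambda$. The proof is by downward induction over the finitely many levels.

When $\lambda$ exceeds all levels, the blocks are single nodes. Take $M=\{e_1\}$ at a choice node, and take all outgoing edges at a chance node.

For the induction step, a $\lambda$-block consists of blocks $B_1,\dots,B_r$ of the preceding stage, strongly connected by edges of level exactly $\lambda$. Let $B_1$ contain the tail of $e_1$. For each $i>1$, choose an edge $e_i$ of level $\lambda$ leaving $B_i$, so that these edges form a tree of blocks directed toward $B_1$. Let $M_i$ be the set that the induction hypothesis gives for $(B_i,e_i)$.

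Let $I$ index the blocks reachable from $B_1$ along level-$\lambda$ edges of $\bigcup_iM_i$, and set $M=\bigcup_{i\in I}M_i$. Property (a) is inherited, as is (b) for levels above $\lambda$.

Consider an edge of $M$ of level $\lambda$, from $B_i$ to $B_j$. Then $i,j\in I$. The chosen tree edges lead from $B_j$ to $B_1$ and all belong to $M$. By the definition of $I$, level-$\lambda$ edges of $M$ lead from $B_1$ to $B_i$. Within each block we can move along edges of higher level. This gives the closed walk required by (b).

At the last stage the only block is $\Gamma$, which proves the claim.

*Step 3: perturbing the levels.* In each class $\Gamma$, choose a favored edge, a corresponding set $M$, and a number $t\in[0,1]$. Set $\varphi=0$ on the edges out of $\partial$. Working down the tree of classes, define, for edges with tail in $\Gamma$,
$$\varphi(e)=\varphi(e_\Gamma)+\begin{cases}1-t,&e\in M,\\1+(n-1)t,&e\notin M.\end{cases}$$
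By (a), $\varphi$ is a scaling. There are at most $4K$ classes, so $\varphi\le4nK$. Let $L'=L-\epsilon\varphi$, with associated function $b'$.

For small $\epsilon$, we have
$$b'(x)\ge b(\Gamma)-\epsilon\varphi(e_\Gamma)\ge L'(e)\tag{10}$$
for every $x\in\Gamma$ and every non-looping edge $e$ with tail in $\Gamma$. The second inequality holds because $\varphi(e)\ge\varphi(e_\Gamma)$. The first follows by induction down the tree. By (10) for the parent class, the tail of $e_\Gamma$ is reached from $\partial$ at level at least $L'(e_\Gamma)=b(\Gamma)-\epsilon\varphi(e_\Gamma)$. The looping edges of $\Gamma$ remain above this level.

Inequality (10) gives (F1) for non-looping edges. A looping edge outside $M$ is lowered at least as much as every other edge of its class, so its old cycle still witnesses (F1). A looping edge in $M$ satisfies (F1) by (b), when $\epsilon$ is small.

At a choice node, at most one outgoing edge lies in $M$. We have
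$$\big(1-\tfrac1n\big)(1-t)+\tfrac1n\big(1+(n-1)t\big)=1,$$
and exchanging the two weights gives $1+(n-2)t\ge1$. Thus both weighted means in (F2) fall by at least $\epsilon(\varphi(e_\Gamma)+1)$. Together with (10), this gives (F2) at $\theta+\epsilon$.

*Step 4: choosing the favored edges.* Define the *cost* of a class $\Gamma$ as the largest value of $\varphi(e)-\varphi(e_\Gamma)$ over edges $e$ out of goals in its subtree. It depends only on the choices made in that subtree. Working up the tree, we arrange that a subtree containing $k\ge1$ goals has cost at most $\tau_n(k)$.

The *items* of $\Gamma$ are its own goals and those child classes whose subtrees contain goals. A goal has cost $0$ and is represented by any of its outgoing edges. A child class is represented by its entry edge. If there are no items, the choices are arbitrary. Otherwise, let $c_1\ge c_2\ge\cdots$ be the item costs, let $k_1,k_2,\dots$ be their numbers of goals, and favor the edge of the first item.

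If there is only one item, or if $c_1-c_2\ge n$, take $t=1$. The cost is then at most $c_1\le\tau_n(k)$. Otherwise take $t=(c_1-c_2)/n$. By (5), the cost is at most
$$\max\{c_1+1-t,\ c_2+1+(n-1)t\}=1+\big(1-\tfrac1n\big)c_1+\tfrac1nc_2\le\tau_n(k_1+k_2)\le\tau_n(k).$$
Since $\varphi$ vanishes on the edges out of $\partial$, the lemma follows. ∎

**Lemma A.3.** *If $c$ is $0$-feasible, then some lossy policy has visit counts $\tilde g$ satisfying*
$$\tilde g(z)\ge g(z)\exp(-c(z))\,\Lambda^{-4K}$$
*at every goal $z$ of the reduced graph. Here $\Lambda=2^{n+1}\mathsf E^2$, and $c(z)$ is the value of $c$ on the edges out of $z$.*

*Proof.* Put $F'(e)=F(e)\exp(-c(e))$. At a chance node, set $f(x)=g(x)\exp(-c(x))$. At a choice node with outgoing edges $e_0,e_1$, set
$$u_j=F'(e_j)^{1/n},\qquad f(x)=(u_0+u_1)^n,\qquad p_x=\frac{u_1}{u_0+u_1}.$$
Under this lossy policy, the masses $f$ send flux exactly $F'(e)$ along each edge. By (9) and (F2), the flux lost at a choice node is
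$$(u_0+u_1)^n-u_0^n-u_1^n\le2^n\max(u_0,u_1)^{n-1}\min(u_0,u_1)\le2^n\mathsf E\exp b(x).$$

For a nonempty set $U$ not containing $\partial$, let $\mathrm{in}_f(U)$ and $\mathrm{out}_f(U)$ be the entering and leaving fluxes. Count losses as leaving flux.

If an edge $e$ leaves $U$, then by (F1) some edge of level at least $L(e)$ enters $U$. By (9), $F'(e)\le\mathsf E\cdot\mathrm{in}_f(U)$. Similarly, $\exp b(x)\le\mathrm{in}_f(U)$ for $x\in U$. Summing over at most $\mathsf E$ edges and $\mathsf E$ choice nodes gives
$$\mathrm{out}_f(U)\le\Lambda\,\mathrm{in}_f(U).$$

The true counts $\tilde g$ are positive and satisfy $\mathrm{out}_{\tilde g}(U)=\mathrm{in}_{\tilde g}(U)>0$. Let $r=f/\tilde g$, with $r(\partial)=1$. For a value $\rho>1$ taken by $r$, let $\rho'$ be the next smaller value and let $U=\{r\ge\rho\}$. Then
$$\rho\,\mathrm{out}_{\tilde g}(U)\le\mathrm{out}_f(U)\le\Lambda\,\mathrm{in}_f(U)\le\Lambda\rho'\,\mathrm{in}_{\tilde g}(U).$$
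Thus $\rho\le\Lambda\rho'$. There are at most $4K$ such values, so $r\le\Lambda^{4K}$. ∎

To finish the proof, consider the pairs $(\theta,c)$ in which $\theta\in[\theta_0,0]$, the scaling $c$ is $\theta$-feasible, and
$$c\le4nK(\theta-\theta_0)\ \text{ everywhere},\qquad c\le\tau_n(K)(\theta-\theta_0)\ \text{ at the goals}.$$
Feasibility is a closed condition, so this set is compact. It is nonempty by Lemma A.1. By Lemma A.2, the largest $\theta$ occurring in it is $0$. Lemma A.3 now gives a product policy with
$$C_Z(\mu)\le K\,(H\mathsf E^2)^{\tau_n(K)}\Lambda^{4K}.$$
Since $\tau_n(K)\le K$ and $\mathsf E\le25K^2$, this is the claimed bound. By continuity, a small perturbation of each local policy gives full support at the cost of a factor of at most 2. ∎

### A.3 Proof of Theorem 5.3

Let $\hat P(\cdot|s,a)$ be the kernel obtained from $P^0$ when each agent independently replaces its action by a uniform one with probability $1/(nH)$. With $\zeta=(nqH)^{-n}$, we have for all $a,a'$
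$$\hat P(\cdot|s,a)\ge\gamma P^0(\cdot|s,a),\qquad\hat P(\cdot|s,a)\ge\zeta\hat P(\cdot|s,a').\tag{11}$$
Write $\hat g$ for visit counts under $\gamma\hat P$. All policies reach the same states under this kernel, and we discard the others. Set $\beta=1/(4000H)$ and $\xi=(\zeta\beta)^{15}$.

**Lemma A.4.** *Restrict each state to any nonempty set of actions. For every policy $w$ using these actions and every set $Z$ with $|Z|<2^j$, there is a deterministic policy $\sigma$ using these actions such that $\hat g_\sigma\ge\xi^j\hat g_w$ on $Z$.*

*Proof.* We use induction on $j$. The statement is trivial for empty $Z$, which covers $j=0$.

By Theorem B.1, we may assume that $w$ randomizes at no more than $|Z|$ states. Let $X$ consist of these states together with $Z$, so that $|X|\le2|Z|$. Freeze the actions of $w$ outside $X$.

Under $w$, let $Q(x,y)$ be the probability that the next state of $X$ after $x$ within the episode is $y$. Let $\nu_X(y)$ be the probability that the first state of $X$ visited is $y$. Define the reversed chain on $X$, with an absorbing state $\partial$, by
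$$R(y,x)=\frac{\hat g_w(x)Q(x,y)}{\hat g_w(y)},\qquad R(y,\partial)=\frac{\nu_X(y)}{\hat g_w(y)}.$$
Its rows sum to one. Since $R^t(y,y)=Q^t(y,y)$, it visits each state of $X$ at most $H$ times in expectation, from any starting point.

For any $\sigma$ that respects the frozen actions, put $\rho=\hat g_\sigma/\hat g_w$ and $\rho(\partial)=1$. By (11),
$$\rho(y)\ge\zeta\sum_{x\in X\cup\{\partial\}}R(y,x)\rho(x).\tag{12}$$

Form $Z_0\subseteq X$ by including each state independently with probability $1/8$. Call an edge between states of $X$ *heavy* if its $R$-probability is at least $\beta$. Call $y\in X$ *good* if, for every such $\sigma$,
$$\rho(y)\ge\xi\min_{x\in Z_0\cup\{\partial\}}\rho(x).$$
We show that each $y$ is good with probability at least $7/8$. Let $Y$ be the set of states reachable from $y$ along heavy edges, including $y$.

*Case 1: $|Y|\ge16$.* At least 16 states lie within 15 heavy steps of $y$. The set $Z_0$ misses all of them with probability at most $(7/8)^{16}<1/8$. Otherwise $y$ is good by (12).

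*Case 2: $|Y|\le15$.* The reversed chain spends at most $15H$ steps in $Y$ in expectation. Hence some $x\in Y$ has a one-step probability $W\ge1/(15H)$ of leaving $Y$. No edge from $x$ into $X\setminus Y$ is heavy, so
$$W'=R\big(x,(Z_0\setminus Y)\cup\{\partial\}\big)$$
has mean at least $W/8$ and variance at most $\beta W/8$. Chebyshev's inequality gives
$$\Pr(W'<W/16)\le32\beta/W\le480/4000<1/8.$$
Otherwise $W'\ge\beta$. Since $x$ lies within 14 heavy steps of $y$, inequality (12) then shows that $y$ is good.

Let $Z'$ consist of $Z_0$ and the states that are not good. Its expected size is at most $|X|/4$, so some outcome has $|Z'|\le|Z|/2<2^{j-1}$. Apply the induction hypothesis to $Z'$, with the actions outside $X$ frozen. This gives $\sigma$ with $\rho\ge\xi^{j-1}$ on $Z'$, and hence $\rho\ge\xi^j$ on $X$. ∎

Apply the lemma with $Z=S$, with $j=\lfloor\log_2N\rfloor+1$, and with the policy $w$ given by (2) for the kernel $\hat P$. Let $\mu$ be the perturbation of $\sigma$ described in the theorem. Then
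$$H d_\mu=\hat g_\sigma\ge\xi^j\hat g^*/N.$$
By (3), the first inequality of (11), and (4) applied to $\hat P$ with behavior policy $\sigma$, every $\pi$ satisfies
$$m_\pi^T\le(d_\mu+\nu)^T(I-\gamma\hat P_\pi)^{-1}\le(N+1)(\hat g^*)^T.$$
Therefore $\kappa(\mu)\le N(N+1)\xi^{-j}=(nqH)^{O(n\ln N)}$. ∎

## B Previously Existing Results

### B.1 Occupancy Measures

The following facts are standard in the theory of constrained MDPs [15].

**Theorem B.1.** *Consider a finite MDP with a fixed initial distribution, in which every policy terminates in finite expected time.*

1. *The expected state-action counts of arbitrary, possibly history-dependent, policies form a polytope. Every point is attained by a stationary policy, and every vertex by a deterministic one.*
2. *For any policy and any set $Z$ of states, some stationary policy has the same expected visit counts on $Z$ and randomizes at no more than $|Z|$ states.*

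For the second part, take a vertex of the polytope obtained by adding the $|Z|$ equality constraints. Its number of positive coordinates is at most $|Z|$ plus the number of visited states.

### B.2 Tunstall Trees

We recall the usual proof of (6), which goes back to [12]. By the chain rule, the random leaf $z$ has entropy $h(1/n)\,E|z|$. This entropy is at most $\ln K$, which gives the upper bound.

The lower bound is trivial for $K\le n$. For $K>n$, form the *threshold tree* by splitting every node that the random descent reaches with probability greater than $n/K$. Each leaf then has probability in $(1/K,\,n/K]$. Hence there are fewer than $K$ leaves, and the entropy is at least $\ln(K/n)$. Each step multiplies the probability by at most $1-1/n$, so the depth is at most $n\ln(K/n)+1\le n\ln K$.
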